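\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\ran}{Im}

\begin{document}

\title{\bf Rigidity of Linear-Quadratic Problems under\\ Localized Affine-Quadratic Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth time-invariant affine-quadratic control problems in $\R^n$, $n\ge2$, that agree outside a bounded set with a standard controllable linear-quadratic problem. The nonlinearity may be large, and there may be several controls. We ask when the quasi-Riccati equation is solvable on one time interval for a family of terminal costs whose gradients take all values at all points. This happens for some interval if and only if a change of state variable and a feedback make the state equation linear and the control weight constant. Solvability on all intervals forces the whole problem to be equivalent to the linear-quadratic one exactly when the Hamiltonian matrix has an eigenvalue on the imaginary axis. For the terminal costs $\frac12|x-a|^2$, the criterion for some interval is explicit: $BR^{-1}B^T$ is constant, and the nonlinear part of the drift lies in its range.
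\end{abstract}

\section{Introduction.}

Let a state in $\R^n$ be steered by a control $u(\cdot)\in L^2(t,T;\R^m)$ according to
\begin{equation}
\dot X(s)=A(X(s))+B(X(s))u(s),\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
at the cost
\begin{equation}
\begin{gathered}
J(t,x;u(\cdot))=\int_t^TL(X(s),u(s))\,ds+G(X(T)),\\
L(x,u)=Q(x)+\ip{S(x)}u+\tfrac12\ip{R(x)u}u .
\end{gathered}
\end{equation}
The associated affine-quadratic problem is as follows.

\medskip
\noindent{\bf Problem (AQ).} Given $(t,x)\in[0,T)\times\R^n$, minimize $J(t,x;\cdot)$ over $L^2(t,T;\R^m)$.
\medskip

Put $H(x,y)=\min_u\{\ip y{A(x)+B(x)u}+L(x,u)\}$. The \emph{quasi-Riccati equation} is
\begin{equation}\label{QR}
P_t+P_xH_y(x,P)+H_x(x,P)=0\quad\hbox{on }[0,T]\times\R^n,\qquad P(T,\cdot)=\nabla G.
\end{equation}
We call it \emph{solvable} if it has a $C^1$ solution. In that case $u=-R^{-1}(B^TP+S)$ is the optimal feedback. The linear-quadratic (LQ, for short) problem is the special case
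\begin{equation}\label{LQ}
A(x)=A_0x,\quad B(x)=B_0,\quad Q(x)=\tfrac12\ip{Q_0x}x,\quad S(x)=S_0x,\quad R(x)=R_0.
\end{equation}

Under the usual positivity conditions, Kalman's theory \cite{K} solves \eqref{QR} in the LQ case for every $T$ and every convex quadratic $G$. You \cite{Y} treated linear systems with convex costs. Wang and Yong \cite{WY} studied nonlinear drifts through the Hessian $D_{uu}J$. They closed by asking whether \eqref{QR} is always solvable, and what happens when $B$ and $R$ depend on the state.

A basic feature of the LQ theory is that a single time interval serves all targets. We ask which nonlinear problems share this feature. Call a family $\mathcal G\subset C^\infty(\R^n)$ \emph{rich} if for all $x,y\in\R^n$ some $G\in\mathcal G$ satisfies $\nabla G(x)=y$. The main example consists of the costs
\[
G_a(x)=\tfrac12|x-a|^2,\qquad a\in\R^n.
\]
The following property does not depend on the choice of coordinates.

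\medskip
\noindent{\bf(R$_T$)} There is a rich family $\mathcal G$ such that \eqref{QR} is solvable on $[0,T]$ for every $G\in\mathcal G$.
\medskip

Our results concern smooth time-invariant problems with $n\ge2$ for which \eqref{LQ} holds outside a bounded set. The LQ part is assumed controllable, with $B_0$ of full column rank and the usual positivity conditions. Inside the bounded set we assume only smoothness and $R>0$. We prove the following.

\begin{itemize}
\item (R$_T$) holds for some $T>0$ if and only if a change of state variable and a feedback, both trivial at infinity, turn $(A,B,R)$ into $(A_0x,B_0,R_0)$ (Theorem \ref{T1}).

\item Suppose that the Hamiltonian matrix of the LQ part has an eigenvalue on the imaginary axis. Then (R$_T$) holds for all $T$ if and only if such transformations reduce the whole problem to the LQ problem, up to a total derivative in the cost. Without such an eigenvalue this rigidity always fails (Theorem \ref{T2}).

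\item For the family $\{G_a\}$, solvability on some common interval is equivalent to uniqueness of the optimal controls on some common interval. Both are equivalent to $BR^{-1}B^T\equiv B_0R_0^{-1}B_0^T$ together with $A(x)-A_0x\in\ran B_0$ (Theorem \ref{T3}).
\end{itemize}

For this class of problems, the two questions of \cite{WY} thus have structural answers. In particular, a state dependence of $B$ and $R$ is compatible with (R$_T$) only if it can be transformed away.

Several earlier results are related. Caroff and Frankowska \cite{CF} linked the breakdown of smooth solutions to conjugate points. Agrachev, Rizzi and Silveira \cite{ARS} described the conjugate times of LQ problems through the imaginary spectrum of the Hamiltonian matrix. Zolezzi \cite{Z} and Christof and Hafemeyer \cite{CH} deduced affinity of a system from well-posedness of tracking problems. They let both a reference trajectory and a reference control vary over function spaces, whereas only the terminal cost varies here.

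The closest analogues are in geometry and go back to E.~Hopf \cite{H}. A compactly supported perturbation of the Euclidean metric without conjugate points is flat (Croke \cite{C}; see \cite{GMT} for decaying perturbations). Croke and Kleiner \cite{CK} showed that one Euclidean factor suffices for such rigidity, and Bialy and Polterovich \cite{BP} treated Newton equations. These works concern nondegenerate Hamiltonians, which correspond to $m=n$.

Our approach is to send very fast extremals through the nonlinear region. By controllability, their entry and exit points can be displaced at a price that is linear up to a bounded error. At high speed this error is negligible, so optimality forces the scattering to be trivial. Successive orders in the speed then determine $BR^{-1}B^T$, the drift, and the running cost. The first step uses the boundary rigidity of Euclidean balls. The passage from fast trajectories to the X-ray transform is borrowed from classical inverse scattering; see Novikov \cite{N}.

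Section 2 contains the hypotheses and some reductions, and Section 3 the comparison inequality. Sections 4 and 5 give the necessary conditions on the state equation and on the cost. Section 6 gives sufficient conditions. The main theorems and two examples are in Section 7, and Section 8 lists open questions.

\section{Preliminaries.}

Write
\[
N=BR^{-1}B^T,\qquad \wh A=A-BR^{-1}S,\qquad \wh Q=Q-\tfrac12\ip{R^{-1}S}S,
\]
so that $H=\wh Q+\ip y{\wh A}-\frac12\ip{Ny}y$. We use the following hypotheses.

\medskip
\noindent{\bf(H1)} The maps $A,B,Q,S,R$ are $C^\infty$, and each $R(x)$ is symmetric and positive definite.

\medskip
\noindent{\bf(H2)} $n\ge2$, and \eqref{LQ} holds for large $|x|$. The pair $(A_0,B_0)$ is controllable, $B_0$ has rank $m$, and $\wh Q_0:=Q_0-S_0^TR_0^{-1}S_0\ge0$.

\medskip
\noindent Two of our statements need only the following consequence of (H1)--(H2).

\medskip
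\noindent{\bf(H2)$'$} $N$ is bounded, $\wh A$ has at most linear growth, and $\wh Q$ is bounded below.
\medskip

The LQ part has the Hamiltonian $H_0$ and the Hamiltonian matrix
\[
\mathbb H=\begin{pmatrix}\wh A_0&-N_0\\-\wh Q_0&-\wh A_0^T\end{pmatrix},\qquad
N_0=B_0R_0^{-1}B_0^T,\quad \wh A_0=A_0-B_0R_0^{-1}S_0 .
\]
An \emph{extremal} is a solution of $\dot X=H_y(X,Y)$, $\dot Y=-H_x(X,Y)$, with the control $u=-R^{-1}(B^TY+S)$. Our necessary conditions will be derived from the following property.

\medskip
\noindent{\bf(M$_T$)} Every extremal on an interval of length at most $T$ minimizes $\int L$ among all trajectories on that interval with the same endpoints.

\begin{proposition}\label{ver}
Let {\rm(H1)--(H2)} hold and let \eqref{QR} be solvable. Then the optimal control is unique for each $(t,x)$, and every extremal on $[t,T]$ with $Y(T)=\nabla G(X(T))$ is optimal. In particular, {\rm(R$_T$)} implies {\rm(M$_T$)}.
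\end{proposition}

\begin{proof}
By \eqref{QR}, a solution of $\dot X=H_y(X,P(s,X))$, together with $Y=P(s,X)$, is an extremal. It cannot escape to infinity in finite time, because the extremal equations are linear for large $|X|$. So these solutions exist on $[0,T]$, and they give all extremals with $Y(T)=\nabla G(X(T))$.

Let $V(t,x)$ be the cost of the solution starting at $(t,x)$. The first variation formula gives $V_x=P$, and differentiation along the solution gives $V_t+H(x,V_x)=0$. Hence every control satisfies
\[
J(t,x;u(\cdot))=V(t,x)+\frac12\int_t^T\big|R^{1/2}\big(u+R^{-1}(B^TP+S)\big)\big|^2ds .
\]
This proves the first assertion. For the second, translate a given extremal so that it ends at time $T$, and choose $G$ by richness.
\end{proof}

\begin{proposition}\label{uni}
Let {\rm(H1)} and {\rm(H2)$'$} hold. Suppose that, for every $G_a$ and every $(t,x)\in[0,T)\times\R^n$, the optimal control is unique. Then every extremal on $[0,\tau]$, $\tau<T$, is optimal on that interval for $G_a$ with $a=X(\tau)-Y(\tau)$. In particular, {\rm(M$_\tau$)} holds.
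\end{proposition}

\begin{proof}
With $v=R^{1/2}(u+R^{-1}S)$ and $b=BR^{-1/2}$, we have $\dot X=\wh A+bv$ and $L=\frac12|v|^2+\wh Q$. A bound on the cost therefore bounds $\|v\|_{L^2}$ and $\sup|X|$. Optimal controls exist by the direct method, and they come from extremals with $Y(\tau)=X(\tau)-a$. The adjoint equation is linear in $Y$, with coefficients bounded in $L^1$, so $Y$ is bounded too.

Fix $x$. For $(\tau,a)\in(0,T)\times\R^n$ let $\Xi(\tau,a)=(\tau,Y(0))$, where $(X,Y)$ is the optimal extremal on $[0,\tau]$ starting at $x$. The above bounds are locally uniform, and the value is upper semicontinuous in $(\tau,a)$. Thus limits of optimal extremals are optimal, and uniqueness makes $\Xi$ continuous.

The map $\Xi$ takes values in the open set $\mathcal O$ of pairs $(\tau,y)$, $0<\tau<T$, for which the extremal from $(x,y)$ exists on $[0,\tau]$. This set is connected, since one can first decrease $\tau$ and then move $y$. The continuous map $(\tau,y)\mapsto(\tau,X(\tau)-Y(\tau))$ on $\mathcal O$ is a left inverse of $\Xi$. Hence $\Xi$ is injective and its image is closed in $\mathcal O$. The image is open by invariance of domain, so it equals $\mathcal O$.
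\end{proof}

Two problems are \emph{equivalent} if one is obtained from the other by the following operations:
\begin{itemize}
\item a diffeomorphism $\Psi$ of $\R^n$ that is the identity for large $|x|$;
\item a smooth feedback $u=\alpha(x)+\beta(x)v$, with $\beta$ invertible and $(\alpha,\beta)=(0,I)$ for large $|x|$;
\item the addition to $L$ of a total derivative $\frac d{ds}\psi(X(s))$, where $\psi\in C_c^\infty(\R^n)$.
\end{itemize}
A feedback does not change $H$. The other two operations compose $H$ with a canonical transformation that preserves the fibres $\{x=\hbox{const}\}$. All three preserve (R$_T$) and (M$_T$).

We next normalize the LQ part. Under (H2), the equation
\[
\wh A_0^T\Pi+\Pi\wh A_0-\Pi N_0\Pi+\wh Q_0=0
\]
has a symmetric solution $\Pi\ge0$ such that $F=\wh A_0-N_0\Pi$ has its spectrum in the closed left half-plane \cite{W}. The eigenvalues of $\mathbb H$ are those of $F$ and $-F$. Thus either both $\mathbb H$ and $F$ have an eigenvalue on $i\R$, or $F$ is Hurwitz.

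Add $\frac d{ds}\frac12\ip{\Pi X}X$ to $L$, and subtract $\frac12\ip{\Pi x}x$ from $G$. After a linear feedback and a linear change of coordinates, the LQ part becomes
\begin{equation}\label{free}
\dot x=Fx+Eu,\qquad L=\tfrac12|u|^2,\qquad E=\begin{pmatrix}I_m\\0\end{pmatrix}.
\end{equation}
These operations carry equivalent problems to equivalent problems. Completing the square, we see that the normalized problem is equivalent to
\begin{equation}\label{std}
\dot x=f(x)+b(x)u,\qquad L=\tfrac12|u|^2+q(x),
\end{equation}
which agrees with \eqref{free} outside a closed ball $\cB=\{|x|\le\rho\}$. Our first goal is to reach the form
\begin{equation}\label{lin}
\dot x=Fx+Eu,\qquad L=\tfrac12|u|^2+\ip{\sigma(x)}u+q(x),\qquad \sigma=0,\ q=0\ \hbox{ outside }\cB .
\end{equation}

Sections 3--6 use this normalization, assume (H1)--(H2), and work with the costate $p=-Y$. We write $x=(x_1,x_2)\in\R^m\times\R^{n-m}$ and identify $\R^m$ with $\R^m\times\{0\}$. If $m<n$, the lower left block $F_{21}$ of $F$ is nonzero by controllability.

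\section{Fast Extremals and a Comparison Inequality.}

A \emph{free extremal} is an extremal of \eqref{free}, that is, a solution of $\dot x=Fx+EE^Tp$, $\dot p=-F^Tp$. A family of points $(x^\la,p^\la)$, $\la\to\infty$, is called \emph{fast} if $x^\la\to z$ and one of the following holds:
\begin{itemize}
\item[(I)] $p^\la/\la\to(\om,\eta)$ with $\om\ne0$. In this case we put $\kappa=0$.
\item[(II)] $p_1^\la/\la\to\om$ and $p_2^\la/\la^2\to\eta$, with $\kappa:=F_{21}^T\eta\ne0$.
\end{itemize}
Its \emph{limit curve} is $c(s)=z+s\om-\frac12s^2\kappa$.

\begin{lemma}\label{esc}
Let $(x^\la(\cdot),p^\la(\cdot))$ be free extremals whose values at $t=0$ form a fast family. Then $x^\la(s/\la)\to c(s)$ locally uniformly. For every $M$ there is $s_0$ such that, for all large $\la$,
\[
|x^\la(t)|\ge M\qquad\hbox{whenever }|t|\ge s_0/\la .
\]
\end{lemma}

\begin{proof}
For $|t|\le1$, variation of constants gives
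\[
x^\la(t)=e^{tF}x^\la(0)+\big(tE+O(t^2)\big)p_1^\la(0)-\big(\tfrac12t^2EF_{21}^T+O(|t|^3)\big)p^\la_2(0).
\]
This proves the convergence. For a small fixed $\delta>0$, it also bounds $|x^\la(t)|$ from below on $|t|\le\delta$. The bound is $\frac12|\om|\la|t|-C$ in case (I), and $\frac14|\kappa|\la^2t^2-C\la|t|-C$ in case (II).

For $|t|\ge\delta$ put $\Gamma=|\int_0^t|E^Tp^\la|^2dr|$. Controllability gives $c_0>0$, independent of $t$ and $\la$, with $\Gamma\ge c_0|p^\la(0)|^2$ and $\Gamma\ge c_0|p^\la(t)|^2$. Since $\frac d{dt}\ip px=|E^Tp|^2$, for large $\la$ we get
\[
|p^\la(t)||x^\la(t)|\ge\Gamma-|p^\la(0)||x^\la(0)|\ge\tfrac12\Gamma\ge\tfrac12c_0|p^\la(0)||p^\la(t)|.
\]
Thus $|x^\la(t)|\ge\frac12c_0|p^\la(0)|\to\infty$.
\end{proof}

The next lemma applies to any problem that agrees with \eqref{free} outside $\cB$. It compares an extremal with trajectories having different endpoints.

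\begin{lemma}\label{cmp}
Let {\rm(M$_T$)} hold for some $T>0$. Fix $\ell>0$ and put $\tau=\ell/\la$. Let $(x^\la,p^\la,u^\la)$ be extremals on $[0,\tau]$ whose values at $0$ and at $\tau$ form fast families, with limit curves $c_0$ and $c_1$. Let $(\wt x^\la,\wt u^\la)$ be trajectories on $[0,\tau]$ such that
\[
\delta_0^\la:=\wt x^\la(0)-x^\la(0)\to\delta_0,\qquad \delta_1^\la:=\wt x^\la(\tau)-x^\la(\tau)\to\delta_1 .
\]
Suppose that $c_0(s)$ and $c_0(s)+\delta_0$ lie outside $\cB$ for $s\le0$, and that $c_1(s)$ and $c_1(s)+\delta_1$ lie outside $\cB$ for $s\ge0$. Then there is a constant $C$ such that, for all large $\la$,
\begin{equation}\label{C}
\int_0^\tau L(x^\la,u^\la)\,dt\le\int_0^\tau L(\wt x^\la,\wt u^\la)\,dt+\ip{p^\la(0)}{\delta^\la_0}-\ip{p^\la(\tau)}{\delta_1^\la}+C.
\end{equation}
One may take $C=0$ if {\rm(M$_T$)} holds for all $T$ and $\delta_0^\la=e(0)$, $\delta_1^\la=e(\tau)$, where $e(\cdot)$ is a fixed solution of $\dot e=Fe$ that is bounded on $\R$.
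\end{lemma}

\begin{proof}
Let $\theta=T/3$. Continue $(x^\la,p^\la)$ to $[-\theta,0]$ and $[\tau,\tau+\theta]$ as a free extremal. On these intervals let $\dot\zeta=F\zeta+Ew$ be the minimum energy transfers from $0$ to $\delta_0^\la$ and from $\delta_1^\la$ to $0$, respectively. Both $\zeta$ and $w$ are bounded uniformly in $\la$.

For large $\la$, the curves $x^\la$ and $x^\la+\zeta$ avoid $\cB$ on the two added intervals. At distance at least $s_0/\la$ from $[0,\tau]$, this follows from Lemma \ref{esc}. At smaller distances, the rescaled curves converge to arcs that avoid $\cB$ by hypothesis.

Hence the continued curve is an extremal of the given problem. Also, $\wt x^\la$ continued by $x^\la+\zeta$ is a trajectory with the same endpoints. On the added intervals the difference of the running costs is
\[
\ip{E^Tp^\la}w+\tfrac12|w|^2=\tfrac d{dt}\ip{p^\la}\zeta+\tfrac12|w|^2 .
\]
So (M$_T$) gives \eqref{C}, with $\frac12\|w\|_{L^2}^2$ in place of $C$.

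For the last assertion take $\theta=k\in\mathbb N$ and use a transfer of vanishing energy (cf.\ \cite{PZ}). On the $i$-th unit subinterval of either added interval, $0\le i<k$, let $\zeta_i$ be the minimum energy transfer from $0$ to the value of $e$ at the right endpoint of that subinterval. Put
\[
\zeta=\tfrac ik\,e+\tfrac1k\,\zeta_i\quad\hbox{on the left},\qquad
\zeta=\big(1-\tfrac ik\big)e-\tfrac1k\,\zeta_i\quad\hbox{on the right}.
\]
Then $\zeta$ is bounded and Lipschitz uniformly in $k$ and $\la$, so the threshold for $\la$ does not depend on $k$. Since $\|w\|^2_{L^2}=O(1/k)$, we may let $k\to\infty$.
\end{proof}

\section{Linearity of the State Equation.}

In this section we consider \eqref{std} and assume (M$_T$) for some $T>0$.

\subsection{The control coefficient.}

A curve is \emph{horizontal} if $\dot\ga=b(\ga)v$ with $v$ bounded. A \emph{geodesic} is a solution $(\ga,\pi)$ of the Hamiltonian system of $\frac12|b(x)^T\pi|^2$. Its control $v=b(\ga)^T\pi$ has constant norm, so geodesics exist for all times.

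In the variables $s=\la t$ and $\pi=p/\la$, the extremals of \eqref{std} have the Hamiltonian
\[
\tfrac12|b^T\pi|^2+\la^{-1}\ip\pi f-\la^{-2}q.
\]
Thus every geodesic arc is a limit of rescaled extremals. Likewise, a horizontal curve with control $v$ is the limit of the rescaled trajectories with controls $\la v(\la t)$.

For nonzero $\om_0,\om_1\in\R^m$, call a curve $\ga:[0,\ell]\to\R^n$ \emph{$(\om_0,\om_1)$-clear} if the rays $\ga(0)-s\om_0$ and $\ga(\ell)+s\om_1$, $s\ge0$, avoid $\cB$. This is an open condition on the endpoints and the directions.

\begin{lemma}\label{scat}
{\rm(i)} If $\om\ne0$ and $\ga$ is horizontal and $(\om,\om)$-clear, then
\begin{equation}\label{cal}
\ip{(\om,\eta)}{\ga(\ell)-\ga(0)}\le\frac12\int_0^\ell|v|^2ds+\frac\ell2|\om|^2\qquad\forall\eta\in\R^{n-m}.
\end{equation}
{\rm(ii)} Let $z\in\R^n$, $\om\in\R^m$ and $|\om|=1$. The geodesic that equals $(z+s\om,(\om,0))$ for large negative $s$ also equals it for large positive $s$.
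\end{lemma}

\begin{proof}
Let $(\ga,\pi)$ be a geodesic that is $(\pi_1(0),\pi_1(\ell))$-clear. Apply \eqref{C} to the approximations just described, divide by $\la$, and pass to the limit. We find that $\ga$ minimizes
\begin{equation}\label{ff}
\frac12\int_0^\ell|\wt v|^2ds+\ip{\pi(0)}{\wt\ga(0)}-\ip{\pi(\ell)}{\wt\ga(\ell)}
\end{equation}
among all horizontal curves $\wt\ga$ that are clear for the same two directions.

Since $n\ge2$, some line of direction $\om$ avoids $\cB$. With the constant covector $(\om,\eta)$ it is a geodesic, and \eqref{ff} has the value $-\frac\ell2|\om|^2$ on it. This proves (i).

Return to a general clear geodesic. The constant curve $\wt\ga\equiv Mz$ is clear for large $M$, unless $z$ lies on one of two half-lines. So $\ip{\pi(0)-\pi(\ell)}z\ge0$ for a dense set of $z$, and therefore $\pi(0)=\pi(\ell)=:(\om,\eta)$. Comparison with a distant straight segment gives
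\[
\ip{(\om,\eta)}{\ga(\ell)-\ga(0)}\ge\ell|\om|^2.
\]
Consequently the function
\[
(\wt\om,\wt\eta)\mapsto\tfrac\ell2|\om|^2+\tfrac\ell2|\wt\om|^2-\ip{(\wt\om,\wt\eta)}{\ga(\ell)-\ga(0)}
\]
is nonpositive at $(\om,\eta)$. By (i) it is nonnegative near that point. Its gradient therefore vanishes there, which means that $\ga(\ell)-\ga(0)=\ell\om$.

Now fix a unit vector $\om$, and let $Z$ be the set of $z$ for which (ii) holds. By uniqueness for ordinary differential equations, $z\in Z$ exactly when the geodesic has the asserted value at $s=\rho+1-\ip z\om$. So $Z$ is closed. For $z$ near a point of $Z$, the arc $|s+\ip z\om|\le\rho+1$ is clear, and the preceding paragraph gives $z\in Z$. So $Z$ is open. It contains the lines that avoid $\cB$, and hence $Z=\R^n$.
\end{proof}

We shall use two known theorems.

\smallskip
\noindent\emph{Orbit theorem} (Sussmann \cite{S}). The orbits of a family of smooth vector fields are connected immersed submanifolds to which the fields are tangent.

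\smallskip
\noindent\emph{Boundary rigidity of Euclidean balls} (Gromov \cite{G}; see also \cite{C,BI}). Let $D\subset\R^m$, $m\ge2$, be a closed ball. Let $M$ be a compact connected Riemannian manifold with $\partial M=\partial D$, in which the distance between any two boundary points is their Euclidean distance. Then there is an isometry $D\to M$ that fixes the boundary.

\begin{proposition}\label{Pb}
Problem \eqref{std} is equivalent to a problem of the same form with $b\equiv E$.
\end{proposition}

\begin{proof}
Let $\Theta_\om(z)$ be the position at $s=0$ of the geodesic in Lemma \ref{scat}(ii). The map $\Theta_\om$ is smooth, and that geodesic is $s\mapsto\Theta_\om(z+s\om)$.

From a point outside $\cB$, at least one of two opposite rays avoids $\cB$. So if $z\notin\cB$ or $\Theta_\om(z)\notin\cB$, the geodesic is straight on $s\le0$ or on $s\ge0$, and $\Theta_\om(z)=z$. Thus $\Theta_\om$ is the identity outside $\cB$ and maps $\cB$ into itself. It is surjective, because it has degree one.

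It suffices to show that $\Theta_\om$ is a diffeomorphism with $(\Theta_\om)_xE=b(\Theta_\om)\beta$, where $\beta$ takes orthogonal values. We can then use $\Psi=\Theta_\om^{-1}$ and the feedback $\beta$.

If $m=1$, take $\om=1$. The geodesics are then integral curves of $b$, and $\Theta_1$ is obtained by moving the transversal hyperplane $\{x_1=-\rho-1\}$ with the flow of $b$. So $\Theta_1$ is a proper local diffeomorphism of $\R^n$, hence a diffeomorphism, and $\beta=1$. From now on let $m\ge2$.

\smallskip
\emph{Step 1. The orbits.} Let $\cP_y=\{x_2=y\}$, and let $O_y$ be the orbit of the columns of $b$ that contains the connected set $\cP_y\setminus\cB$. A horizontal curve from $\cP_y\setminus\cB$ to $\cP_{\wt y}\setminus\cB$ can be prolonged within these two sets until it is $(\om,\om)$-clear. Since $\eta$ is arbitrary in \eqref{cal}, we get $\wt y=y$. Therefore $O_y\setminus\cB=\cP_y\setminus\cB$. In particular, the orbits $O_y$ are disjoint and have dimension $m$. They cover $\R^n$, because $\Theta_\om(\cP_y)\subset O_y$.

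\smallskip
\emph{Step 2. The rank of $b$.} Restriction of covectors to $TO_y$ takes geodesics in $O_y$ to trajectories of the corresponding Hamiltonian flow on $T^*O_y$. Let
\[
\Sigma=\{(x,\pi)\in T^*O_y:|b(x)^T\pi|=1\},
\]
and let $\Sigma'$ be the open subset of points whose trajectories meet $T^*(O_y\setminus\cB)$. Then $\Sigma'$ is the image of $\cP_y\times S^{m-1}$ under the map sending $(z,\om)$ to the state of its geodesic at $s=0$. This map is continuous, and it is the identity for $z\notin\cB$. It follows that each fibre $\Sigma'_x$ is compact, and that the projection of $\Sigma'$ is closed in $O_y$.

If $b(x)$ has rank less than $m$, then $\Sigma_x$ is a union of straight lines, so it has no nonempty compact open subset. Hence $b$ has rank $m$ on the projection of $\Sigma'$. Near such points $\Sigma$ is a sphere bundle, so the projection is also open. It is therefore all of $O_y$.

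Thus $b$ has rank $m$ everywhere, and the $O_y$ are the leaves of a smooth foliation. Give each leaf the Riemannian metric in which the columns of $b$ are orthonormal.

\smallskip
\emph{Step 3. Flatness.} If $\cP_y$ avoids $\cB$, then $O_y=\cP_y$ is Euclidean. Otherwise, let $\cB_1=\{|x|\le\rho+1\}$, $D=\cP_y\cap\cB_1$ and $M=O_y\cap\cB_1$. By Step 2, $M$ is the image of $D\times S^{m-1}$ under $(z,\om)\mapsto\Theta_\om(z)$. So $M$ is compact and connected, and $\partial M=\partial D$.

Let $z\ne\wt z$ lie in $\partial D$, and put $\om=(\wt z-z)/|\wt z-z|$. Every unit speed curve in $M$ from $z$ to $\wt z$ is $(\om,\om)$-clear. By \eqref{cal}, its length is at least $|\wt z-z|$. The curve $\Theta_\om(z+s\om)$ attains this bound.

Boundary rigidity now gives an isometry $D\to M$ that fixes $\partial D$. It takes each chord to the unique shortest curve with the same ends, so it coincides with $\Theta_\om$ on $D$ for every $\om$. Thus $\Theta=\Theta_\om$ maps each $\cP_y$ isometrically onto $O_y$. In particular $\Theta$ is bijective, and $\Theta_xE=b(\Theta)\beta$ with $\beta$ orthogonal.

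\smallskip
\emph{Step 4. Transversal directions.} Let $h$ be a local submersion defining the foliation. Then $h\circ\Theta$ is locally independent of $x_1$. So the rank of $\Theta_x$ modulo $\ran b(\Theta)$ is locally constant on $\cP_y$. It equals $n-m$ outside $\cB$, and hence everywhere. Together with Step 3, this shows that $\Theta_x$ is invertible.
\end{proof}

\subsection{The drift.}

We may now assume that $b=E$ and $f(x)=Fx+\varphi(x)$, where $\varphi=(\varphi_1,\varphi_2)$ vanishes outside $\cB$. Recall Abel's uniqueness theorem: if $g$ is continuous and $\int_a^rg(s)(r-s)^{-1/2}ds=0$ for all $r\in(a,a')$, then $g=0$ on $(a,a')$.

\begin{proposition}\label{Pf}
We have $\varphi_2=0$. Consequently, a problem satisfying {\rm(M$_T$)} for some $T>0$ is equivalent to one of the form \eqref{lin}.
\end{proposition}

\begin{proof}
The second assertion follows from the first by taking $u+\varphi_1(x)$ as the new control. For the first, let $m<n$. Fix $y$ and $\eta$ in $\R^{n-m}$ with $\kappa=F_{21}^T\eta\ne0$, and put $W(\xi)=\ip\eta{\varphi_2(\xi,y)}$. Such $\eta$ are dense, so it suffices to prove that $W=0$.

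Use the variables $s=\la t$, $p_1/\la$ and $p_2/\la^2$. As $\la\to\infty$, the extremal equations converge to a system in which $x_2=y$ and $p_2/\la^2=\eta$ are constant, while $\xi=x_1$ satisfies
\begin{equation}\label{stark}
\ddot\xi=-\kappa-\nabla W(\xi).
\end{equation}
Let $\xi$ be a solution with $(\xi(s),y)\notin\cB$ for $s\le0$ and for $s\ge\ell$. We claim that
\begin{equation}\label{imp}
\int_0^\ell\nabla W(\xi(s))\,ds=0 .
\end{equation}

Take the extremals on $[0,\tau]$, $\tau=\ell/\la$, with $x^\la(0)=(\xi(0),y)$ and $p^\la(0)=(\la\dot\xi(0),\la^2\eta)$. They are fast of type (II) at both ends. Let $d\in\R^n$ satisfy $|y+d_2|>\rho$, and let $\wt x^\la$ solve \eqref{free} with the control $u^\la$ and the initial state $x^\la(0)+d$. For large $\la$ it avoids $\cB$, so it is a trajectory of our problem. We have
\[
\delta_0^\la=d,\qquad\delta_1^\la=e^{\tau F}d-r^\la,\qquad r^\la=\int_0^\tau e^{(\tau-t)F}\varphi(x^\la)\,dt=O(1/\la),
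\]
where $r^\la$ does not depend on $d$. The adjoint equation gives
\[
p^\la(0)-e^{\tau F^T}p^\la(\tau)=\int_0^\tau e^{tF^T}\big(\varphi_x^Tp^\la-\nabla q\big)dt=\la(\Delta+o(1)),
\]
with $\Delta=\int_0^\ell\nabla_x\ip\eta{\varphi_2}(\xi(s),y)\,ds$. Also $\ip{p^\la(\tau)}{r^\la}=O(\la)$. Dividing \eqref{C} by $\la$, we obtain $\ip\Delta d\ge-C'$, with $C'$ independent of $d$. We may take for $d$ large multiples, of either sign, of any vector outside $\R^m$. Hence $\Delta=0$, and its first block is \eqref{imp}.

\smallskip
\emph{The case $m\ge2$.} Let $z+\R\om$ be a line in $\R^m$ that is not parallel to $\kappa$. Start \eqref{stark} at $z-r_0\om$ with velocity $M\om$, where $r_0$ is large and fixed, and let $M\to\infty$. Then $\xi(r/M)\to z+(r-r_0)\om$ in $C^1([0,2r_0])$. Before and after this passage, the component of $\xi$ orthogonal to $\kappa$ moves uniformly and has norm greater than $\rho$. So \eqref{imp} applies. Multiplying it by $M$, we get
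\[
\int_\R\nabla W(z+r\om)\,dr=0.
\]
The Fourier transform of $\nabla W$ therefore vanishes on $\om^\perp$ for a dense set of $\om$. Hence $W=0$.

\smallskip
\emph{The case $m=1$.} Replacing $\eta$ by $-\eta$ if necessary, assume $\kappa>0$. Suppose that $W\ne0$, and let $a$ be the least point of its support. The potential $U(\xi)=\kappa\xi+W(\xi)$ has positive derivative on some interval $(-\infty,a+\varepsilon]$. Let $g$ be its inverse there, and fix $\xi_0<-\rho$.

A solution with energy $r\in(\kappa a,U(a+\varepsilon))$ comes from $-\infty$, turns, and goes back. The time between its two visits to $\xi_0$ is
\[
\ell=\sqrt2\int_{\kappa\xi_0}^rg'(s)(r-s)^{-1/2}ds .
\]
Integrating \eqref{stark} and using \eqref{imp}, we also have $\kappa\ell=2\sqrt{2(r-\kappa\xi_0)}$. Hence
\[
\int_{\kappa a}^r\big(g'(s)-\kappa^{-1}\big)(r-s)^{-1/2}ds=0 .
\]
Abel's theorem gives $g'=\kappa^{-1}$. So $W=0$ on $(-\infty,a+\varepsilon)$, contrary to the choice of $a$.
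\end{proof}

\section{Rigidity of the Running Cost.}

The constant $C$ in \eqref{C} hides the terms $\sigma$ and $q$ of \eqref{lin}. An imaginary eigenvalue allows us to remove it.

\begin{proposition}\label{Pq}
Suppose that $F$ has an eigenvalue on $i\R$, and that \eqref{lin} satisfies {\rm(M$_T$)} for all $T$. Then there is $\psi\in C_c^\infty(\R^n)$ such that
\[
\sigma=E^T\nabla\psi,\qquad q(x)=\ip{\nabla\psi(x)}{Fx}.
\]
In other words, $L=\frac12|u|^2+\frac d{dt}\psi(x)$.
\end{proposition}

\begin{proof}
Let $e(\cdot)\ne0$ be a real solution of $\dot e=Fe$ that is bounded on $\R$. If $m=1$, then $e(\cdot)$ cannot stay in $\ran E$, because $F_{21}\ne0$. In that case we translate time so that $e(0)\notin\ran E$.

Consider a limit curve $c$ of one of the following two kinds:
\begin{itemize}
\item a line $z+s\om$, with $\om\in\R^m$ not parallel to $e(0)$;
\item when $m=1$, a curve $z+s\om-\frac12s^2\kappa$ with $\kappa\ne0$.
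\end{itemize}
For a large fixed $M$, both curves $c\pm Me(0)$ avoid $\cB$. Choose the origin of $s$ and the number $\ell$ so that $c(s)\notin\cB$ for $s\notin(0,\ell)$.

Take a fast family of initial data with limit curve $c$. Let $(x^\la,u^\la)$ be the extremals of \eqref{lin} with these data, and let $(\bar x^\la,\bar u^\la)$ be the free extremals with the same data. The equations of the former are
\begin{equation}\label{ext}
\dot x=Fx+Eu,\qquad u=E^Tp-\sigma(x),\qquad\dot p=-F^Tp+\sigma_x^Tu+\nabla q .
\end{equation}
In both scalings (I) and (II), the terms containing $\sigma$ and $q$ disappear in the limit. So for both families $x(s/\la)\to c(s)$ and $u(s/\la)/\la\to\dot c(s)$ on $[0,\ell]$, and the values at $\tau=\ell/\la$ are again fast.

Put $L_1=\ip\sigma u+q$. Apply Lemma \ref{cmp}, with $C=0$, to $x^\la$ and the two competitors $(x^\la\pm Me,u^\la)$. When the two inequalities are added, the linear terms cancel. Next apply the lemma to the extremal $\bar x^\la+Me$, which avoids $\cB$, and the competitor $\bar x^\la$. Here the linear terms cancel because $\ip{\bar p^\la}e$ is constant. The results are
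\[
\int_0^\tau L_1(x^\la,u^\la)\,dt\le0\le\int_0^\tau L_1(\bar x^\la,\bar u^\la)\,dt .
\]
Let $\la\to\infty$, after multiplying by $\la$ if $\sigma=0$. We obtain
\begin{equation}\label{xr}
\int_\R\ip{\sigma(c)}{\dot c}\,ds=0,\qquad\hbox{and}\qquad\int_\R q(c)\,ds=0\quad\hbox{if }\sigma=0 .
\end{equation}
By continuity, these identities hold for all lines with direction in $\R^m$.

Let $\om_1$ be the first coordinate vector, and put
\[
\psi(x)=\int_{-\infty}^0\ip{\sigma(x+s\om_1)}{\om_1}\,ds.
\]
By \eqref{xr}, $\psi$ vanishes outside $\cB$. The field $\wt\sigma=\sigma-E^T\nabla\psi$ has zero first component and satisfies the first identity in \eqref{xr}. If $m=1$, it is therefore zero. If $m\ge2$, its Fourier transform in $x_1$ at a frequency $k\neq0$ is orthogonal to $k^\perp$, hence parallel to $k$. It must vanish whenever $\ip k{\om_1}\ne0$, so again $\wt\sigma=0$.

Subtracting $\frac d{dt}\psi(x)$ from $L$, we may assume that $\sigma=0$, and we must show that $q=0$. If $m\ge2$, this follows from \eqref{xr} for lines, by the Fourier transform. If $m=1$, then \eqref{xr} gives $\int_\R q(r-s^2,y)\,ds=0$ for all $r$ and $y$, and Abel's theorem applies.
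\end{proof}

\section{Positivity of $D_{uu}J$ along Extremals.}

We turn to sufficient conditions for \eqref{lin}. Put $\nu=\|\sigma\|_{C^2}+\|q\|_{C^2}$. The Hessian of the cost contains the term $\sum_iu_i\sigma^i_{xx}$, which is not bounded uniformly over all extremals. The next lemma bounds its integral.

\begin{lemma}\label{len}
Given $\nu_0$, there are $\theta,\Lambda_0>0$ with the following property. If $\nu\le\nu_0$, then every extremal of \eqref{lin} satisfies
\[
\Lambda:=\int_I1_{\cB}(x(t))\,|u(t)|\,dt\le\Lambda_0
\]
on every compact interval $I$ of length at most $\theta$.
\end{lemma}

\begin{proof}
Let $|I|\le1$. System \eqref{ext} is the free Hamiltonian system with a forcing term whose $L^1(I)$ norm is at most $C(1+\Lambda)$. So each coordinate $x^i$ satisfies
\[
|\dot x^i-V^i|\le C(1+\Lambda)\quad\hbox{on }I,
\]
where $V^i$ is the corresponding velocity of the free extremal with the same initial data.

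By the Cayley--Hamilton theorem, $V^i$ solves a fixed scalar linear equation of order $2n$. Such an equation is disconjugate on short intervals. Thus, for small $\theta$, either $V^i\equiv0$ or $V^i$ has at most $2n-1$ zeros in $I$. Split $I$ into at most $2n$ intervals on which $V^i$ keeps its sign. On each of them, integrate from the first to the last time at which $x\in\cB$, if there are such times. This gives
\[
\int|\dot x^i|\,dt\le\Big|\int V^idt\Big|+C\theta(1+\Lambda)\le2\rho+2C\theta(1+\Lambda).
\]
Since $|u|\le|\dot x|+C$ while $x\in\cB$, we get $\Lambda\le C'+C'\theta\Lambda$. It remains to take $\theta\le1/(2C')$.
\end{proof}

\begin{proposition}\label{suf}
Consider \eqref{lin} with a smooth terminal cost $G$ whose Hessian is bounded and satisfies $G_{xx}\ge-\mu I$, where $\mu\ge0$. Equation \eqref{QR} has a smooth solution, with $P_x$ bounded, in each of the following cases:
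\begin{itemize}
\item[\rm(i)] $T\le T_0$, where $T_0>0$ depends only on $F,E,\rho,\nu,\mu$;
\item[\rm(ii)] $T$ is arbitrary, $F$ is Hurwitz, $\mu=0$ and $\nu\le\nu_1$, where $\nu_1>0$ depends only on $F,E,\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
Along an extremal on $[t,T]$, the second variation is
\begin{equation}\label{Q}
\cQ=\int_t^T\Big(|v|^2+2\ip{\sigma_x\zeta}v+\Big\langle\Big(q_{xx}+\sum_iu_i\sigma^i_{xx}\Big)\zeta,\zeta\Big\rangle\Big)ds+\ip{G_{xx}\zeta(T)}{\zeta(T)},
\end{equation}
where $\dot\zeta=F\zeta+Ev$. For $\zeta(t)=0$ it equals $\ip{D_{uu}J\,v}v$.

Use Lemma \ref{len} with $\nu_0=\max(1,\nu)$. Divide $[t,T]$ into consecutive intervals $I_k$ of length $\theta$, the last one possibly shorter, and put $[\zeta]^2=\sum_k\sup_{I_k}|\zeta|^2$. Then
\[
\cQ\ge\tfrac12\|v\|_{L^2}^2-(C\nu+\mu)[\zeta]^2,
\]
with $C$ independent of $T$ and of the extremal.

If $\zeta(t)=0$, then $[\zeta]^2\le c(T)\|v\|_{L^2}^2$, where $c(T)\to0$ as $T\to0$. If $F$ is Hurwitz, $c(T)$ can be taken bounded: extending $v$ by zero, we have $\|\zeta\|_{H^1(t,\infty)}\le C\|v\|_{L^2}$. In both cases we can arrange that $(C\nu+\mu)c(T)\le\frac18$. For arbitrary $\zeta(t)$ we then have
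\begin{equation}\label{co}
\cQ\ge\tfrac14\|v\|_{L^2}^2-C_1|\zeta(t)|^2,\qquad\cQ|_{v=0}\le C_1|\zeta(t)|^2,
\end{equation}
where $C_1$ does not depend on $t$ or on the extremal.

System \eqref{ext} has linear growth, so its flow is complete. Let $\Phi_t(z)$ be the state at time $t$ of the extremal with $x(T)=z$ and $Y(T)=\nabla G(z)$. The derivative of this extremal in a direction $\zeta(T)$ is a critical point of $\cQ$ for fixed $\zeta(t)$. By \eqref{co}, $\cQ$ is uniformly convex in $v$, so this critical point is the minimizer. Using \eqref{co} again, we get $\|v\|_{L^2}\le C_2|\zeta(t)|$, and hence $|\zeta(T)|\le C_3|\zeta(t)|$.

Thus the Jacobian of $\Phi_t$ has a uniformly bounded inverse. By Hadamard's global inverse function theorem, $\Phi_t$ is a diffeomorphism. The formula $P(t,\Phi_t(z))=Y(t)$ defines a smooth solution of \eqref{QR}. Finally, $P_x$ is symmetric and $\ip{P_x\zeta(t)}{\zeta(t)}=\min_v\cQ$, so \eqref{co} bounds $P_x$.
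\end{proof}

\section{Quasi-Riccati Equation.}

We now state the main results in the original variables.

\begin{theorem}\label{T1}
Let {\rm(H1)--(H2)} hold. The following are equivalent.
\begin{itemize}
\item[\rm(a)] {\rm(R$_T$)} holds for some $T>0$.
\item[\rm(b)] {\rm(M$_T$)} holds for some $T>0$.
\item[\rm(c)] The problem is equivalent to one with $A(x)\equiv A_0x$, $B(x)\equiv B_0$ and $R(x)\equiv R_0$.
\end{itemize}
\end{theorem}

\begin{proof}
After the normalization of Section 2, the problems described in (c) are those of the form \eqref{lin}. Proposition \ref{ver} gives (a)$\Rightarrow$(b). Propositions \ref{Pb} and \ref{Pf} give (b)$\Rightarrow$(c). Proposition \ref{suf}(i), applied to the rich family of linear functions, gives (c)$\Rightarrow$(a).
\end{proof}

\begin{theorem}\label{T2}
Let {\rm(H1)--(H2)} hold.

{\rm(i)} Suppose that $\mathbb H$ has an eigenvalue on $i\R$. Then {\rm(R$_T$)} holds for all $T>0$ if and only if the problem is equivalent to its LQ part.

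{\rm(ii)} Suppose that $\mathbb H$ has no eigenvalue on $i\R$. Perturb the coefficients $Q$ and $S$ of the LQ part by smooth functions that are supported in a given ball and are sufficiently small in $C^2$. Then {\rm(R$_T$)} holds for all $T>0$. Some of these problems are not equivalent to the LQ part.
\end{theorem}

\begin{proof}
In (i), necessity follows from Propositions \ref{ver}, \ref{Pf} and \ref{Pq}. Sufficiency follows from the classical LQ theory.

The first assertion of (ii) is Proposition \ref{suf}(ii), applied to linear terminal costs. For the second, add $\varepsilon\chi$ to $Q$, where $\chi$ is a cutoff function equal to $1$ near some point of the ball. If that point is the origin, then $H$ has the critical value $\varepsilon\ne0$, whereas the quadratic form $H_0$ has only the critical value $0$. Equivalence preserves critical values, so the two problems are not equivalent.

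The same conclusion holds for any $\chi\ne0$. Indeed, an equivalence would satisfy $\Psi_xN_0\Psi_x^T=N_0$. In normalized coordinates, $\Psi$ would then map each plane $\cP_y$ isometrically onto such a plane. Being the identity at infinity, it would be the identity. Comparing the terms of $H$ that are linear in $y$ then gives $N_0\nabla\psi=0$. Since $\psi$ has compact support, $\psi=0$, and so $H=H_0$, which is false.
\end{proof}

For the usual terminal costs, no change of coordinates is needed.

\begin{theorem}\label{T3}
Let {\rm(H1)--(H2)} hold. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For some $T>0$, equation \eqref{QR} is solvable for every $G_a$.
\item[\rm(b)] For some $T>0$, the optimal control is unique for every $G_a$ and every $(t,x)$.
\item[\rm(c)] $B(x)R(x)^{-1}B(x)^T=N_0$ and $A(x)-A_0x\in\ran B_0$ for all $x$.
\item[\rm(d)] For some $T>0$ and every smooth convex $G$ with bounded Hessian, equation \eqref{QR} has a smooth solution satisfying $|P(t,x)|\le K(1+|x|)$, where $K$ depends on $G$.
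\end{itemize}
If $\mathbb H$ has an eigenvalue on $i\R$, then \eqref{QR} is solvable for all $T$ and all convex polynomials $G$ of degree at most two if and only if $H\equiv H_0$.
\end{theorem}

\begin{proof}
Condition (c) says that a feedback alone turns $(A,B,R)$ into $(A_0x,B_0,R_0)$. Thus (c)$\Rightarrow$(d) is Proposition \ref{suf}(i), with $\mu$ determined by $\Pi$. The implication (d)$\Rightarrow$(a) is immediate, and (a)$\Rightarrow$(b) is Proposition \ref{ver}.

Assume (b). By Proposition \ref{uni} and Theorem \ref{T1}, the problem takes the form \eqref{lin} in new coordinates $z$. Write the original state as $x=\chi(z)$. Up to a constant, $G_a$ becomes
\[
\wt G_a(z)=\wt G_0(z)-\ip a{\chi(z)}.
\]
Fix a small $\tau>0$. By Proposition \ref{uni}, for all $z$ and $a$, the extremal of duration $\tau$ ending at $(z,\nabla\wt G_a(z))$ is optimal. So \eqref{Q} is nonnegative for variations starting at $0$. Controllability and Lemma \ref{len} give $(\wt G_a)_{zz}\ge-CI$, with $C$ independent of $a$. Since $a$ is arbitrary, $\chi_{zz}=0$. The diffeomorphism $\Psi$ in the equivalence is therefore affine, and hence is the identity. This proves (c).

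In the last assertion, sufficiency is classical. For necessity, the preceding argument and Proposition \ref{Pq} show that the problem differs from its LQ part only by a feedback and a term $\frac d{dt}\psi$. Take $G=0$. This corresponds to \eqref{free} with the terminal cost $\psi-\frac12\ip{\Pi x}x$, where $\Pi\ge0$ is written in the normalized coordinates.

By Proposition \ref{ver}, the second variation is nonnegative for every terminal point. The proof of Lemma \ref{cmp} shows that $e(0)\ne0$ can be reached from $0$ with arbitrarily small energy. Hence
\[
\ip{\psi_{xx}e(0)}{e(0)}\ge\ip{\Pi e(0)}{e(0)}\ge0
\]
everywhere. A compactly supported function that is convex in one direction vanishes. So $\psi=0$ and $H=H_0$.
\end{proof}

Part of the restriction on $B$ and $R$ remains true when the nonlinearity is not localized.

\begin{proposition}\label{gl}
Let {\rm(H1)} and {\rm(H2)$'$} hold, and assume condition {\rm(b)} of Theorem \ref{T3}. Then $N$ is constant on $x+\ran N(x)$ for every $x$. In particular, if $N$ is invertible at one point, then it is constant.
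\end{proposition}

\begin{proof}
Put $b=BR^{-1/2}$, and use Proposition \ref{uni} with the scaling of Section 4.1. In the limit, every geodesic $(\ga,\pi)$ on $[0,\ell]$ minimizes $\frac12\int|\wt v|^2-\ip{\pi(\ell)}{\wt\ga(\ell)}$ among the horizontal curves starting at $\ga(0)$.

Take the geodesic that ends at a given $(x,\pi)$; its speed is $c=|b(x)^T\pi|$. Follow it by a horizontal curve of length $d$ from $x$ to $\wt x$, and traverse the whole path at constant speed in time $\ell$. This gives
\[
\ip\pi{\wt x-x}\le\frac{(c\ell+d)^2-c^2\ell^2}{2\ell}\longrightarrow|b(x)^T\pi|\,d\qquad(\ell\to\infty).
\]
Hence $\wt x-x\in\ran b(x)$ and $|\wt x-x|_x\le d$, where $|w|_x=\min\{|v|:b(x)v=w\}$.

So the orbit $O$ of $x$ lies in $x+\ran b(x)$, and $\ran b(\wt x)\subset\ran b(x)$ for $\wt x\in O$. By symmetry these ranges are equal. Thus $O$ is open in $x+\ran b(x)$, and the norms $|\cdot|_x$ define a Riemannian metric on it. For small tangent vectors $w$,
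\[
|w|_x\le\operatorname{dist}(x,x+w)\le\int_0^1|w|_{x+sw}\,ds .
\]
Applied to small multiples of $w$ of both signs, this shows that the derivative of $s\mapsto|w|_{x+sw}$ vanishes at $0$. Since $x$ is arbitrary, this function is constant, and both inequalities are equalities.

Therefore short affinely parametrized segments are geodesics of $O$. The Christoffel symbols vanish, and $N$ is constant on $O$. By continuity, $N$ has the same value at any point of the closure of $O$. The orbit of that point is then open in the same affine subspace, so it meets $O$. Hence $O=x+\ran b(x)$.
\end{proof}

We end this section with two examples. In both, $\varphi\in C_c^\infty(\R^2)$ is not identically zero.

\begin{example}
Take
\[
\dot x_1=u,\qquad\dot x_2=x_1+\varphi(x),\qquad L=\tfrac12|x|^2+\tfrac r2u^2,\quad r>0 .
\]
Condition (c) of Theorem \ref{T3} fails. So for every $T>0$ there is a target $a$ for which some initial pair has two optimal controls and \eqref{QR} is not solvable. This is true however small $\varphi$ is, and however large $r$ is.

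If $|\varphi_{x_1}|<1$, the coordinates $(x_1+\varphi,x_2)$ and a feedback linearize the state equation. Nevertheless (R$_T$) fails for every $T$. Indeed, an equivalence as in Theorem \ref{T1}(c) must preserve $N_0$. This forces $\Psi_{x_1}=(1,0)^T$, so $\Psi$ is the identity and cannot remove $\varphi$.
\end{example}

\begin{example}
Take
\[
\dot x_1=\varphi(x)+u,\qquad\dot x_2=x_1,\qquad L=\tfrac12u^2 .
\]
By Theorem \ref{T3}, one short interval serves all convex quadratic terminal costs. Here $\Pi=0$, $F$ is nilpotent, and \eqref{lin} holds with $\sigma=-\varphi$ and $q=\frac12\varphi^2$. If (R$_T$) held for all $T$, Proposition \ref{Pq} would give $\frac12\varphi^2=x_1\psi_{x_2}$. The right side has integral zero over $\R^2$, which is impossible. So (R$_T$) fails for large $T$.

If $\frac12|x|^2$ is added to $L$, then $\mathbb H$ has no imaginary eigenvalue. By Theorem \ref{T2}(ii), (R$_T$) then holds for all $T$ when $\varphi$ is replaced by a sufficiently small multiple.
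\end{example}

\section{Concluding Remarks.}

For localized perturbations of a controllable LQ problem, we have characterized the existence of a common interval of solvability for a rich family of terminal costs. We have also determined exactly which LQ problems are rigid when all horizons are required. Some restriction at infinity is necessary, since linear systems with nonquadratic convex costs have smooth feedbacks on all horizons \cite{Y}. The following questions are not settled here.

\medskip
(i) When $\mathbb H$ has no imaginary eigenvalue, Theorem \ref{T1} reduces the problem to \eqref{lin}, and all small pairs $(\sigma,q)$ satisfy (R$_T$) for every $T$. Is there an explicit description of all pairs that do?

\medskip
(ii) Can compact support be replaced by a rate of decay, as in \cite{GMT}, or by periodicity? Proposition \ref{gl} is our only rigidity result without localization.

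\medskip
(iii) Can (M$_T$) be replaced in Theorem \ref{T1} by the absence of conjugate points on intervals of length $T$?

\end{document}
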